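# Identifiable Extraction of Several Foreground Signatures from Intimately Mixed Hyperspectral Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extraction of $R$ foreground signatures from hyperspectral patches with unknown, varying backgrounds is considered. For $R=1$, Hollis et al. showed that two pure pixels anywhere in the data identify the signature up to scaling and inversion. We extend this theorem to every $R$, where pure pixels alone no longer suffice. Suppose that each patch spans its uncovered background and that at least $5R^2$ bands are measured. We prove that pure pixels then identify generic signatures if and only if the graph of materials sharing a patch is connected. For $K\ge R+2$ generic two-pixel patches, we locate the required number of bands to within one: identification holds above $2R+1+\lceil R(R-1)/(K-R)\rceil$ bands, and fails from $2R+1$ bands up to, but excluding, that number.

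## I. Introduction

Hyperspectral imaging can reveal thin deposits on surfaces whose own spectra are unknown. Such a deposit filters the light reflected by the surface, so its signature multiplies the background signature. Hollis et al. [1] studied this situation for one foreground material by grouping the pixels into patches of constant background. With $R$ foreground materials, pixel $p$ of patch $k$ becomes

$$y_p=v^{(k)}\odot(c_{1,p}f_1+\dots+c_{R,p}f_R+c_{R+1,p}\mathbf 1).\tag{1}$$

The signatures $f_j\in\mathbb R^M$, the backgrounds $v^{(k)}\in\mathbb R^M$ and the coefficients $c_{j,p}\ge0$ are all unknown.

**One foreground material.** The main result of [1], its Theorem 3, treats $R=1$. If one pixel is uncovered and another is fully covered, then minimum-volume and endpoint fit solutions equal $cf_1$ or $c\mathbf 1\oslash f_1$. The proof uses the fact that each patch spans the whole signature space, up to its background. For $R\ge2$ a patch may span only a plane in this space, and no single patch need determine any signature.

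**Linear mixing and calibration.** With a common background, (1) is a nonnegative matrix factorization. It is identifiable by volume minimization under sufficient scattering [2], [3], [4]. If the signature space is known, recovering a background is the blind gain calibration problem of Li, Lee and Bresler [5]. Here neither simplification is available.

**Projective reconstruction.** Model (1) is also the projective factorization model of computer vision [6]. Bands play the role of points in $\mathbb P^R$, patches of cameras, and backgrounds of depths. Hartley and Schaffalitzky [7] proved that general cameras of ranks $s_k$ with $\sum_k(s_k-1)>R$ are determined by their point correspondences. The one exception is $R+1$ cameras of rank two, which admit two reconstructions. Ito, Miura and Ueda [8] gave a proof by studying divisors. These results assume general cameras and sufficiently many correspondences. For rank-two patches, linear estimation of the tensor used in [7] takes $2^{R+1}-1$ bands. Minimal counts are known in low dimension, for example for $R=2$ [9] and for $R=3$ with four cameras [10]. To our knowledge, no published result gives the count for all $R$ and $K$.

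The contributions of this paper are:

1. An extension of the theorem of [1] to any number of foreground materials, with pure pixels or sufficient scattering required only of the pooled data.
2. A necessary and sufficient condition for identification when each patch spans its uncovered background. It applies to every such coefficient matrix, including the sparse ones that arguments for general cameras exclude.
3. The exact number of bands at which generic rank-two patches have finitely many reconstructions, for all $R$ and $K$, and uniqueness with one more band.

Section II describes the model, Section III states the results, and Section IV concludes. The longer proofs are in the appendix.

## II. Problem Setup and Challenges

### A. Notations

We write $[n]=\{1,\dots,n\}$, and $\odot,\oslash$ for entrywise product and quotient. Orthogonality refers to the bilinear form $a^Tb$, also over $\mathbb C$. A vector $a$ is identified with the linear form $w\mapsto a^Tw$. For subspaces $H_k$, put $H_I=\sum_{k\in I}H_k$.

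Numbers are *generic over* a field if they are algebraically independent over it, and *generic* if that field is $\mathbb Q$. Almost every real matrix is generic over a given countable field. The word *general* refers to a nonempty Zariski-open set.

### B. Bag-of-Patches Model

Put $r=R+1$, $f_r=\mathbf 1$, $F=[f_1\cdots f_R]$ and $W=[F\ \mathbf 1]$. The $K$ patches are

$$Y^{(k)}=\operatorname{diag}(v^{(k)})\,WC^{(k)},\qquad F>0,\quad v^{(k)}>0,\quad C^{(k)}\ge0.\tag{2}$$

We assume that $W$ and $C=[C^{(1)}\cdots C^{(K)}]$ have rank $r$, and that each $C^{(k)}$ has rank $s_k\ge2$. For $R=1$ this is the model of [1]. Let $w_i^T$ be row $i$ of $W$, let $\mathcal W$ and $S_k$ be the column spaces of $W$ and $C^{(k)}$, and let $L_k=WS_k$.

A column of $C$ is *pure of type $j$* if it is a positive multiple of $e_j$. The patches are *fully tight* if all $r$ types occur in $C$. The *co-occurrence graph* has vertex set $[R]$ and joins two materials if both occur in some patch.

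### C. Problem Formulation

We wish to recover $F$ from the patches, treating the backgrounds and coefficients as nuisance parameters.

**A Key Challenge: Pure Pixels Do Not Suffice.** Suppose the materials split into two nonempty groups that never share a patch. Choose a group $A$ and a material $j_0\in A$. For $t>0$ small enough that $g=\mathbf 1-tf_{j_0}>0$, substitute

$$f_j\to f_j\oslash g\ \ (j\in A),\qquad v^{(k)}\to v^{(k)}\odot g\tag{3}$$

in the patches containing materials of $A$. In those patches, also add $t$ times row $r$ of $C^{(k)}$ to row $j_0$. The data are unchanged. Every pure column stays pure, except for the type-$r$ columns of those patches. If the patches are fully tight, we can choose $A$ so that a type-$r$ column lies elsewhere. We then obtain a continuum of fully tight factorizations, however many bands are measured.

## III. Theory

We first separate the ambiguity caused by the backgrounds from the usual ambiguity of matrix factorization. We then give conditions that remove the former, and combine them with tightness.

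### A. Solutions and Their Ambiguity

**Definition 1 (Solution).** A *solution* is a collection $(\tilde F,\tilde v^{(k)},\tilde C^{(k)})$, of the same sizes as the true one, that satisfies (2). It is *equivalent* to $F$ if, for a permutation $\sigma$ of $[r]$ and constants $c_j>0$,

$$\tilde f_j=c_j\,f_{\sigma(j)}\oslash f_{\sigma(r)},\qquad j\in[R].\tag{4}$$

Every variation (4) occurs, since a positive vector can be absorbed into all backgrounds. For $R=1$, these variations are scaling and inversion.

**Definition 2 (Rigidity).** An *alignment* is a tuple $\lambda_1,\dots,\lambda_K\in\mathbb C^M$ without zero entries such that

$$\dim\sum_k\lambda_k\odot L_k\le r.$$

It is *trivial* if the $\lambda_k$ are proportional. Two alignments are in the same *class* if their entrywise quotient is trivial. The patches are *rigid* if every alignment is trivial.

Each solution gives the alignment $\lambda_k=v^{(k)}\oslash\tilde v^{(k)}$.

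### B. Restricting the Solution Space

For a solution, let $\tilde E=\operatorname{diag}(\tilde v^{(1)})[\tilde F\ \mathbf 1]$, and let $\tilde\Delta$ be the diagonal matrix of its column sums. Write $E,\Delta$ for the true values.

**Definition 3 (Criteria).** A solution is an *endpoint fit* if $\tilde C$ has pure columns of all $r$ types. It has *minimum volume* if it globally minimizes $\det(\tilde\Delta^{-1}\tilde E^T\tilde E\tilde\Delta^{-1})$.

This volume is the one used in [4]. The normalized Gram determinant of $[\tilde F\ \mathbf 1]$ used in [1] is unsuitable for $R\ge2$. Indeed, apply (3) with $A=[R]$ and let a single entry of $g$ tend to zero. The signatures become parallel, so that determinant tends to zero.

Following [2], [3], we call a matrix $H\ge0$ *sufficiently scattered* if $a^TH\ge0$ implies $\mathbf 1^Ta\ge\|a\|_2$, with equality only when $a$ has at most one nonzero entry. Full tightness implies that $\Delta C$ is sufficiently scattered.

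**Proposition 1.** *Let the patches be rigid. If they are fully tight, every endpoint fit solution is equivalent to $F$. If $\Delta C$ is sufficiently scattered, minimum-volume solutions exist and are all equivalent to $F$.*

The proof is in Appendix A.

### C. Rigidity for Prescribed Coefficients

Subspaces $H_k$ are *connected in $H$* if they span $H$ and $\dim H_I+\dim H_J>\dim H$ for every partition of the indices into nonempty sets $I,J$. For $w\in\mathbb C^r$, let $S_k(w)$ be the intersection of $w^\perp$ with the complexification of $S_k$.

**Definition 4.** The matrix $C$ is *linked* if the spaces $S_k(w)$ are connected in $w^\perp$ for all $w$ outside the union of one linear hyperplane and an algebraic set of codimension at least two. It is *anchored* if $e_r\in S_k$ for all $k$. In that case $\bar S_k\subset\mathbb R^R$ denotes $S_k$ with the last coordinate deleted.

Anchoring holds, for example, if each patch either contains an uncovered pixel or carries a deposit of fixed composition at varying coverage. It is automatic for $R=1$.

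**Theorem 1.** *The patches are rigid in each of the following cases.*

*(a) Some patch has rank $r$, and the vectors $f_j\odot f_l$, $1\le j\le l\le r$, are linearly independent.*

*(b) $C$ is linked, $F$ is generic over $\mathbb Q(C)$, and $M>r(s-r)$, where $s=\sum_ks_k$.*

*(c) $C$ is anchored, the $\bar S_k$ are connected in $\mathbb R^R$, $F$ is generic, and $M\ge5R^2$.*

The proof is in Appendices B and C. In (c), a single generic $F$ works for all such $C$ at once. The order $R^2$ is optimal there: $R+1$ anchored rank-two patches can be connected, and for $R\ge2$ the count (9) below shows that they are never rigid when $M\le R^2+R$.

### D. The Number of Bands

Rank-two patches are the least informative ones that the model admits. We call $(F,C)$ a *generic two-pixel design* if:

- each patch has two pixels;
- the zeros of $C$ lie in pure columns, with at most one pure column of each type; and
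- the entries of $F$ and the nonzero entries of $C$ are jointly generic.

Such a design may be fully tight. For $K>R$, put

$$M_*=2R+1+\left\lceil\frac{R(R-1)}{K-R}\right\rceil.$$

**Theorem 2.** *Consider a generic two-pixel design with $R\ge2$, $K\ge R+1$ and $M\ge2R+1$.*

*(a) If $M<M_*$, there are infinitely many classes of alignments. If the design is also fully tight, there is a continuum of pairwise inequivalent endpoint fit solutions.*

*(b) If $M\ge M_*$, there are finitely many classes of alignments.*

*(c) If $M>M_*$ and $K\ge R+2$, the patches are rigid. They stay rigid when further pixels, and further patches of rank at least two, are added, provided that $F$ is generic over all the coefficients.*

*(d) If $M=2R+2$, the patches are not rigid.*

The proof is in Appendices D and E. For example, $2R$ patches and $3R+1$ bands give rigidity. For $K\ge R^2$, the design is rigid exactly when $M\ge2R+3$. The condition $K\ge R+2$ is needed because of the exception in [7].

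### E. Complete Solutions with Identifiability Conditions

We say that $F$ is *identified* if every minimum-volume solution and every endpoint fit solution is equivalent to $F$.

**Theorem 3.** *Let the patches be fully tight.*

1. *$F$ is identified under any of the conditions of Theorem 1.*
2. *If $F$ is generic, $C$ is anchored and $M\ge5R^2$, then $F$ is identified if and only if the co-occurrence graph is connected.*
3. *For a generic two-pixel design with $R\ge2$ and $K\ge R+2$, $F$ is identified if $M>M_*$, and is not identified if $2R+1\le M<M_*$.*

*Proof.* Parts 1 and 3 follow from Proposition 1 and Theorems 1 and 2.

For part 2, suppose first that the $\bar S_k$ are not connected. Then $\mathbb R^R=\bar S_I\oplus\bar S_J$ for some partition. By tightness, each $e_j$ lies in one summand, so both summands are coordinate subspaces and the graph is disconnected. Thus a connected graph implies the hypothesis of Theorem 1(c).

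If the graph is disconnected, (3) gives endpoint fit solutions in which the direction of $\tilde f_{j_0}$ is different for each $t$. Only finitely many directions have the form (4). ∎

For $R=1$, condition (a) of Theorem 1 says only that $\mathbf 1,f_1,f_1\odot f_1$ are independent, which is assumed in the appendix of [1]. The minimum-volume solutions of [1] are endpoint fits by [1, Corollary 2]. Part 1 therefore contains [1, Theorem 3].

## IV. Conclusion

Several foreground signatures can be identified from patches with unrelated backgrounds, even when no patch has rank above two. For anchored, fully tight data with enough bands, the only obstruction is a disconnected co-occurrence graph. For generic two-pixel patches, the required number of bands is known to within one. Identification at $M=M_*$ remains undecided, as does the exact band count for higher-rank patches. Our results concern noiseless identifiability and do not supply an efficient algorithm.

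## Appendix

### A. Proof of Proposition 1

For any solution, rigidity gives $v^{(k)}\oslash\tilde v^{(k)}=\epsilon_k\,v^{(1)}\oslash\tilde v^{(1)}$ with $\epsilon_k>0$. Hence $\tilde E\tilde C^{(k)}=\epsilon_kEC^{(k)}$ for all $k$. The concatenation of these matrices has rank $r$, so for some invertible $A$,

$$E=\tilde EA,\qquad\tilde C^{(k)}=\epsilon_kAC^{(k)}.$$

If $C$ and $\tilde C$ are both fully tight, then $A\ge0$ and $A^{-1}\ge0$. So $A$ is a positively scaled permutation matrix, which gives (4).

For the volume criterion we use the argument of [3], [4]. The matrix $\bar A=\tilde\Delta A\Delta^{-1}$ has unit column sums and satisfies $\bar A\Delta C\ge0$. Its rows $a_j^T$ therefore satisfy

$$|\det\bar A|\le\prod_j\|a_j\|_2\le\prod_j\mathbf 1^Ta_j\le1,$$

where the last step uses $\sum_j\mathbf 1^Ta_j=r$. Equality forces $\bar A$ to be a permutation matrix. The true volume is $(\det\bar A)^2$ times the volume of the solution, which proves the claim. ∎

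### B. Linked Coefficients

Lemma 1 adapts the divisor viewpoint of [8] to coefficients that need not be general.

**Lemma 1.** *Let $C$ be linked, and let $\ell_k$ be nonzero homogeneous polynomials on $\mathbb C^r$ of a common degree. If the polynomial space $\mathcal U=\sum_k\ell_kS_k$ has dimension at most $r$, then the $\ell_k$ are proportional.*

*Proof.* Suppose not, and divide the $\ell_k$ by their greatest common divisor. Let $\pi_0$ be the linear form defining the exceptional hyperplane. The $\ell_k$ have equal degree, so they cannot all be scalar multiples of powers of $\pi_0$. Some $\ell_k$ thus has an irreducible factor $\pi$ not proportional to $\pi_0$. Let $J$ be the set of $k$ with $\pi\mid\ell_k$, and let $I$ be its complement. Both sets are nonempty.

Choose a general point $w$ of $\{\pi=0\}$. At this point the $S_k(w)$ are connected, $\ell_k(w)\ne0$ for $k\in I$, and no $S_k$ vanishes identically, because $s_k\ge2$.

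The elements of $\mathcal U$ vanishing at $w$ form a space of dimension at most $R$. Send each of them to its gradient at $w$, modulo $\nabla\pi(w)$. The kernel contains $\mathcal U_J=\sum_{k\in J}\ell_kS_k$, and the image contains that of $S_I(w)=\sum_{k\in I}S_k(w)$. Thus

$$R\ge\dim\mathcal U_J+\dim S_I(w)-1.$$

Now take $w'$ near $w$ with all $\ell_k(w')\ne0$. The elements of $\mathcal U_J$ vanishing at $w'$ form a hyperplane in $\mathcal U_J$, and their gradients include $S_J(w')$. Each $S_k(\cdot)$ varies continuously near $w$, so

$$\dim\mathcal U_J\ge1+\dim S_J(w')\ge1+\dim S_J(w).$$

Hence $\dim S_I(w)+\dim S_J(w)\le R$, contradicting connectedness. ∎

**Lemma 2.** *Let $C$ be linked, and suppose that the $S_k(w_i)$ span $w_i^\perp$ for every $i$. Let $B_k$ be a basis matrix of $S_k$, and let $\lambda$ be an alignment. Let $U\subset\mathbb C^s$ be an $r$-dimensional space containing the rows of $[\operatorname{diag}(\lambda_k)WB_k]_k$. If $U$ and the $B_k$ are defined over a field $\Bbbk$ over which some row of $F$ is generic, then $\lambda$ is trivial.*

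*Proof.* Let row $i$ be generic. The linear system $(\ell_kw_i^TB_k)_k\in U$, in scalar unknowns $\ell_k$, is defined over $\Bbbk(w_i)$. It has a complex solution without zero entries, so it has one over $\Bbbk(w_i)$.

Clear denominators and homogenize. By genericity, we obtain nonzero homogeneous polynomials $\ell_k$ of equal degree with $(\ell_k(w)w^TB_k)_k\in U$ for all $w$. The coordinates of this map span a space of dimension at most $r$. By Lemma 1, $\ell_k=\epsilon_k\ell$ with $\epsilon_k\ne0$. Comparing dimensions gives

$$U=\{(\epsilon_kw^TB_k)_k:w\in\mathbb C^r\}.$$

For every band $i$ there is thus a vector $w_i'$ with $\lambda_{k,i}w_i^TB_k=\epsilon_kw_i'^TB_k$ for all $k$. It annihilates every $S_k(w_i)$, so $w_i'=\nu_iw_i$ for a scalar $\nu_i$. Hence $\lambda_{k,i}=\epsilon_k\nu_i$. ∎

For linked $C$, the spanning hypothesis holds on a nonempty Zariski-open cone defined over $\mathbb Q(C)$. It therefore holds at every $w_i$ when $F$ is generic over $\mathbb Q(C)$.

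**Lemma 3.** *If $R\ge2$, then $K\ge R+2$ general planes $S_k=\langle a_k,b_k\rangle$ are linked.*

*Proof.* Fix $w\ne0$. Outside a set of parameters of codimension two, no $S_k$ vanishes at $w$. There $S_k(w)$ is spanned by $h_k=(a_k^Tw)b_k-(b_k^Tw)a_k$, and the map from the parameters to $(h_k)\in(w^\perp)^K$ is a submersion.

Tuples $(h_k)$ of rank less than $R$ have codimension $K-R+1$. Tuples of rank $R$ that split into parts $I,J$ of ranks $\rho$ and $R-\rho$ have codimension

$$(|I|-\rho)(R-\rho)+(|J|-R+\rho)\rho.$$

This is at least $K-R$ if $0<\rho<R$, and at least $R$ otherwise. The bad pairs of a point $w$ and parameters thus have codimension at least two. So does their fiber over general parameters. ∎

### C. Proof of Theorem 1

We use two observations.

*Extension.* Suppose that each $L_k$ satisfies

$$\lambda\odot L_k\subset\mathcal W\ \Longrightarrow\ \lambda\text{ is constant}.\tag{5}$$

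Suppose also that subspaces $S_k'\subset S_k$, taken from some of the patches, span $\mathbb R^r$ and are rigid. Then the full collection is rigid. Indeed, after division by a trivial alignment, any alignment equals $\mathbf 1$ on the chosen patches. The sum in Definition 2 then contains $\mathcal W$, so it equals $\mathcal W$, and (5) applies.

*A generic band.* If $F$ is generic over $\Bbbk_0$ and $\operatorname{trdeg}(\Bbbk/\Bbbk_0)<M$, then some row of $F$ is generic over $\Bbbk$. Otherwise $\operatorname{trdeg}(\Bbbk(F)/\Bbbk_0)<M+M(R-1)=MR$, which is impossible.

**(a)** A single patch of rank $r$ is rigid, so it suffices to prove (5). Take independent columns $a,b$ of $C^{(k)}$, and write $\lambda\odot Wa=Wa'$ and $\lambda\odot Wb=Wb'$. Independence of the products gives $a'b=ab'$ as quadratic forms. Hence $a'=\epsilon a$. Since $Wa>0$, we get $\lambda=\epsilon\mathbf 1$.

**(b)** Given an alignment, choose $U$ as in Lemma 2. It is specified by $r(s-r)<M$ coordinates in a chart of the Grassmannian. Some row of $F$ is generic over the field generated by these coordinates and $C$. Lemma 2 applies.

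**(c)** We first choose subspaces $H_k\subset\bar S_k$ whose nonzero members are connected in $\mathbb R^R$ and satisfy $\sum_k\dim H_k\le2R-1$.

Start with a basis of $\mathbb R^R$ drawn from the $\bar S_k$, and let $H_k$ be the span of the vectors drawn from patch $k$. Treat each nonzero $H_k$ as a group. We maintain two properties: the spans of the groups form a direct sum, and each group is connected in its span.

While there are several groups, connectedness of the $\bar S_k$ provides some $x\in\bar S_k$ that lies in no single group's span. Add $x$ to $H_k$. Merge patch $k$, together with its group if it has one, with all groups in which $x$ has a nonzero component. The merged group is connected: a separation must keep each old group on one side, and $x$ can have no component on the side opposite to $k$. At most $R-1$ steps are needed.

For $H_k\ne0$, put $S_k'=H_k\oplus\langle e_r\rangle\subset S_k$. If the last coordinate of $w$ is nonzero, deleting the last coordinate identifies $w^\perp$ with $\mathbb C^R$ and $S_k'(w)$ with the complexification of $H_k$. The $S_k'$ are therefore linked, and they satisfy the spanning hypothesis of Lemma 2 at every $w_i$.

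The $H_k$ are specified by at most $(2R-1)(R-1)$ coordinates. Since $\sum_k\dim S_k'\le4R-2$, the space $U$ needs at most $(R+1)(3R-3)$ more. The total is less than $5R^2$. Some row of $F$ is thus generic over all these coordinates, and Lemma 2 shows that the $S_k'$ are rigid.

Finally, $F$ is generic and $M\ge\binom{r+1}2$, so the products in (a) are independent and (5) holds. Extension completes the proof. ∎

### D. An Infinitesimally Rigid Configuration

Throughout, $R\ge2$ and $d=M-2R-1$. For an $r$-dimensional space $\mathcal W\subset\mathbb C^M$, put $\mathcal G=\mathcal W^\perp$ and define

$$\mu:\mathcal W\otimes\mathcal G\to\mathbf 1^\perp,\qquad a\otimes g\mapsto a\odot g.$$

Let $Z=\ker\mu$ and $Z_L=Z\cap(L\otimes\mathcal G)$. Call a plane $L\subset\mathcal W$ *regular* if $\mu(L\otimes\mathcal G)=\mathbf 1^\perp$. This is an open condition, and it is equivalent to (5).

**Proposition 2.** *If $d\ge1$ and $(K-R)d\ge R(R-1)$, there are a space $\mathcal W$ and regular planes $L_1,\dots,L_K\subset\mathcal W$ with $\sum_kZ_{L_k}=Z$.*

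We need an elementary counting fact. Place $n$ arcs of length $d\le m$ on $\mathbb Z_m$, starting at $\lfloor km/n\rfloor$ for $0\le k<n$. Every point then lies in at least $\lfloor nd/m\rfloor$ arcs, because the relevant $k$ are the integers in a half-open interval of length $nd/m$. The starting points are distinct if $n\le m$, and exhaust $\mathbb Z_m$ if $n\ge m$.

**Lemma 4.** *Let $2\le d\le R$ and $n=\lceil R(R-1)/d\rceil$. There are $d$-element sets $D_1,\dots,D_n\subset[R]$ with the following property. For each $l$, there are distinct indices $k_j$, $j\ne l$, such that $l\in D_{k_j}$ for all $j$, and $j\in D_{k_j}$ for $j<l$.*

*Proof.* If $R=d$, take $R-1$ copies of $[R]$.

If $d<R<2d$, take the arcs above on $\mathbb Z_R$. Here $n\ge R$, and at least $R-1$ arcs contain $l$. Order these by their starting points, which take every value from $l-d+1$ to $l$. Write $R-1=h+h'$ with $0\le h,h'\le d-1$. For $i\le h$, the $i$th arc starts at or before $l-d+i$, so it contains $l-h-1+i$. Symmetrically, for $i\le h'$, the $i$th arc from the end contains $l+h'+1-i$. This assigns a distinct arc to each residue other than $l$.

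If $R\ge2d$, start from a family for $R-d$, and put $A=[R]\setminus[R-d]$. Add $d-1$ copies of $A$. For each $b\in[R-d]$, also add

$$(A\setminus\{R\})\cup\{b\}\qquad\text{and}\qquad\{R\}\cup\{b,\dots,b+d-2\},$$

with the last interval taken cyclically in $[R-d]$. This adds $2R-d-1$ sets, as required. Each $l\le R-d$ lies in $d$ new sets, which serve the indices $j\in A$. Each $l\in A$ uses the copies of $A$ for $j\in A$, and the new set indexed by $b$ that contains $l$ for $j=b$. ∎

*Proof of Proposition 2.* Extra planes do no harm, so we take $K=R+\lceil R(R-1)/d\rceil$.

**Reduction for $d\ge2$.** Let $\mathcal P_j$ be the polynomials of degree less than $j$, and put $m=R+d-1$. Take distinct points $t_1,\dots,t_M$, and let $\gamma_i=\prod_{j\ne i}(t_i-t_j)^{-1}$. The spaces

$$\mathcal W=\{(a(t_i))_i:a\in\mathcal P_{R+1}\},\qquad\mathcal G=\{(\gamma_ig(t_i))_i:g\in\mathcal P_{m+1}\}\tag{6}$$

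are orthogonal complements, and $\mu$ becomes polynomial multiplication. Thus $Z=(x-y)\,\mathcal P_R(x)\otimes\mathcal P_m(y)$.

If $a,b$ are coprime and $\deg a=R$, then $L=\langle a,b\rangle$ is regular by Sylvester's theorem. This holds for every $d\ge0$. Moreover, $Z_L$ contains $(a(x)b(y)-b(x)a(y))\mathcal P_d(y)$.

The condition that these subspaces span $Z$ is open in the pairs $(a_k,b_k)$. We may therefore verify it at $(a_k,b_k)=(xp_k,p_k)$ and then perturb to regular planes. It remains to find $p_k\in\mathcal P_R$ with

$$\sum_kp_k(x)p_k(y)\mathcal P_d(y)=\mathcal P_R(x)\otimes\mathcal P_m(y).\tag{7}$$

**Case $d\ge R$.** We use the GM-MDS theorem of Lovett [11] and of Yildiz and Hassibi [12]. It states that if sets $T_1,\dots,T_R$ of size $R-1$ satisfy $|I|+|\bigcap_{k\in I}T_k|\le R$ for all nonempty $I$, then the polynomials $\prod_{t\in T_k}(x-z_t)$ are linearly independent over the field of rational functions in the $z_t$. Their determinant has integer coefficients, so the statement over finite fields gives independence for general complex $z_t$.

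Here $K=\lceil Rm/d\rceil\le m$. Take $K$ arcs $D_k$ of length $d$ on $\mathbb Z_m$ as above, and set $p_k=\prod_{t\notin D_k}(x-z_t)$. Then $p_k(y)\mathcal P_d(y)$ is spanned by the Lagrange polynomials for the nodes $z_t$, $t\in D_k$, among all $m$ nodes. So (7) holds if, for each $t$, the $p_k$ with $t\in D_k$ span $\mathcal P_R$.

There are at least $R$ such $k$. Their root sets are distinct intervals of length $R-1$ in the path $\mathbb Z_m\setminus\{t\}$. Any $j\le R$ of these intervals have at most $R-j$ common points, so the GM-MDS theorem applies.

**Case $2\le d<R$.** Fix distinct $z_1,\dots,z_R$. Let $R$ of the polynomials be $\prod_{l\ne j}(x-z_l)$, $j\in[R]$. Expanding in this basis of $\mathcal P_R(x)$ shows that their terms in (7) span exactly the kernel of

$$\Psi\mapsto(\Psi(z_j,z_l))_{j\ne l}.$$

The remaining $n=K-R$ polynomials have arbitrary values $\rho_{kj}=p_k(z_j)$. We must show that the arrays

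$$(\rho_{kj}\rho_{kl}u(z_l))_{j\ne l},\qquad k\in[n],\ u\in\mathcal P_d,\tag{8}$$

span all off-diagonal arrays. We specialize one column $l$ at a time, in the manner of the Horace method [13].

Take the sets $D_k$ of Lemma 4. Let $\mathcal F_l$ be the space of $\rho$ with $\rho_{kj}=0$ whenever $j<l$ and $j\notin D_k$. Let $V_l$ be the span of those arrays (8) in which $u(z_j)=0$ for all $j\in D_k$ with $j<l$. For $\rho\in\mathcal F_l$, these arrays vanish in the columns before $l$. We claim that, for general $\rho\in\mathcal F_l$, they span all arrays with that property.

The claim is empty for $l=R+1$. Assume it for $l+1$, and take a general $\rho\in\mathcal F_{l+1}$. Then $V_l\supset V_{l+1}$ contains every array supported after column $l$.

If $l\in D_k$, the polynomial $u$ has at most $d-1$ prescribed roots, so we can take $u(z_l)\ne0$. Column $l$ of the resulting array is a nonzero multiple of $(\rho_{kj})_{j\ne l}$. For the indices $k_j$ of Lemma 4, the square matrix $(\rho_{k_j,j'})_{j,j'\ne l}$ has free diagonal entries. Its other entries are independent variables or zero, so it is nonsingular.

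The claim for $l$ thus holds at a point of $\mathcal F_{l+1}\subset\mathcal F_l$, and hence at a general point of $\mathcal F_l$. Taking $l=1$ proves (7).

**Case $d=1$.** Now $M=2r$. Take $\mathcal W=\{(a,Aa)\}$ and $\mathcal G=\{(-A^Tg,g)\}$ for a general $r\times r$ matrix $A$. Identify $a\otimes g$ with the matrix $\Theta=(A_{ij}g_ia_j)$. Then $Z$ consists of the matrices with zero row and column sums, and has dimension $R^2=K$. A plane is regular exactly when $\dim Z_L=1$. It suffices to show that these lines span $Z$.

Let $L$ correspond to $a=e_1+\epsilon\sum_{j\ge3}\alpha_je_j$ and $b=e_2+\epsilon\sum_{j\ge3}\beta_je_j$. The elements of $L\otimes\mathcal G$ with zero row sums are

$$\Theta_{ij}=\theta_iA_{ij}\left(\frac{a_j}{(Aa)_i}-\frac{b_j}{(Ab)_i}\right),\qquad\theta\in\mathbb C^r.$$

The equation for column 2 follows from the others. Divide the equations for columns $j\ge3$ by $\epsilon$ and let $\epsilon\to0$. We obtain

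$$\sum_i\theta_i=0,\qquad\sum_i\theta_iA_{ij}\left(\frac{\alpha_j}{A_{i1}}-\frac{\beta_j}{A_{i2}}\right)=0\quad(j\ge3).$$

If these $r-1$ equations are independent, then $L$ is regular for small $\epsilon\ne0$, and $Z_L$ tends to the line through $\theta(e_1-e_2)^T$.

Evaluate the system at $A_{i1}=1$, $A_{i2}=1/i$, with column $j\ge3$ equal to $e_{j-2}+e_{j-1}$, and take $\beta_j=1$. Equation $j$ becomes $\theta_{j-2}=0$ for $\alpha_j=j-1$, and $\theta_{j-1}=0$ for $\alpha_j=j-2$. For each $i_0<r$, suitable choices therefore give independent equations with solution $\theta=e_{i_0}-e_r$.

These solutions span $\mathbf 1^\perp$, and this persists for general $A$. The span of the lines $Z_L$ thus contains $\theta(e_1-e_2)^T$ for every $\theta\perp\mathbf 1$. By symmetry the same holds with any $e_j$ in place of $e_2$, and these matrices span $Z$. ∎

### E. Proof of Theorem 2

Let $\mathcal X$ be the irreducible variety of $M\times2K$ matrices $X=[X_1\cdots X_K]$ of rank at most $r$ without zero entries. Its dimension is $r(M+2K-r)$. Let $\Phi:\mathcal X\to\mathbb C^{MK}$ record the entrywise ratio of the two columns in each block.

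The fiber of $\Phi$ through $X=WC$ is the set of alignments, and each class has dimension $M+K-1$. Every component of every fiber has dimension at least

$$\dim\mathcal X-MK=(M+K-1)+R(R-1)-(K-R)d.\tag{9}$$

A general member of $\mathcal X$ factors as $DWC$, with $D$ diagonal and with the prescribed pure columns: use those columns of $X$ as columns of $DW$. After a generic row scaling, which does not change the alignments, a generic design is therefore a generic point of $\mathcal X$. In particular its planes are regular, by (6). Similarly, $TC$ is generic for a generic invertible $T$. Being linked is invariant under $T$, so Lemma 3 applies to $C$.

**(a)** Here (9) exceeds $M+K-1$, so there are infinitely many classes. The differential of $\Phi$ has constant rank near $X$. The real alignments near $(\mathbf 1,\dots,\mathbf 1)$ thus form a manifold of dimension at least (9), which meets a continuum of classes.

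Suppose the design is fully tight. For such an alignment, let $W'$ consist of the $r$ columns of $X'=[\operatorname{diag}(\lambda_k)WC^{(k)}]_k$ in the pure positions. Then $W'>0$ and $X'=W'C'$. The matrix $C'$ has pure columns in the same positions, and its other entries are positive by continuity. Absorbing the last column of $W'$ into the backgrounds gives an endpoint fit solution.

Two equivalent solutions have column spaces that differ by a row scaling. The nearby planes are still regular, so (5) puts the two alignments in the same class.

**(b)** Take the configuration of Proposition 2. After a perturbation, the $L_k$ span $\mathcal W$ and have bases $X_k$ without zero entries. A tangent vector to the fiber at $X$ has the form $[\operatorname{diag}(\eta_k)X_k]_k$ and maps $\ker X$ into $\mathcal W$. Hence there is a well-defined functional $\xi$ on $\mathcal W\otimes\mathcal G$ with

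$$\xi(a\otimes g)=\eta_k^T(a\odot g)\qquad(a\in L_k).$$

It vanishes on each $Z_{L_k}$, and so on $Z$. Thus $\xi=\eta_0^T\mu$ for some $\eta_0$. Regularity gives $\eta_k=\eta_0+\epsilon_k\mathbf 1$.

This fiber therefore has local dimension $M+K-1$. By the theorem on fiber dimensions, the whole fiber through a generic point has that dimension, and so consists of finitely many classes.

**(c)** We pass from finiteness to uniqueness with one further measurement, a familiar strategy in generic identifiability (see, e.g., [14]). Normalize an alignment by $\lambda_1=\mathbf 1$ and $\lambda_{k,1}=1$. By (b), its restriction to the first $M-1$ bands belongs to a finite set defined over $\mathbb Q(C,w_1,\dots,w_{M-1})$. Its entries thus lie in the algebraic closure $\Bbbk$ of that field.

The first $M-1$ rows of $[\operatorname{diag}(\lambda_k)WC^{(k)}]_k$ have rank exactly $r$. Otherwise $\lambda_{2,2}$ could be varied freely without raising that rank above $r$, contradicting finiteness. Their span $U$ is defined over $\Bbbk$ and contains row $M$. The last row of $F$ is generic over $\Bbbk$, so Lemmas 2 and 3 give rigidity.

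For added pixels and patches, it suffices by extension to check (5). Fix a plane $S\subset S_k$ defined over $\mathbb Q(C)$. Regularity of $WS$ is an open condition on $W$ and is unaffected by row scaling. It holds in (6) after a change of basis taking $S$ to $\langle1,x^R\rangle$. It therefore holds when $F$ is generic over $\mathbb Q(C)$; this is a case of the calibration result of [5].

**(d)** The second alignment comes from the Gale transform [15]. Since $M=2r$, each $Z_{L_k}$ is a line. Write $L_k=\langle a,b\rangle$ with $a,b>0$. A generator $a\otimes g+b\otimes h$ of this line has $g=u_k\odot b$ and $h=-u_k\odot a$ for some $u_k$. So $u_k\odot L_k\subset\mathcal G$.

In (6) we have $u_k=\gamma$, so generically $u_k$ has no zero entries. Since $\dim\mathcal G=r$, the $u_k$ form an alignment. If it were trivial, then $u_1\odot\mathcal W\subset\mathcal W^\perp$, that is, $\sum_iu_{1,i}w_iw_i^T=0$. But the $2r\le\binom{r+1}2$ matrices $w_iw_i^T$ are linearly independent for generic $F$. ∎
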